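\documentclass[conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Two-Sided Bounds on Privacy Leakage in Stable Linear Models of Smart Buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian measurement noise can hide the time at which an occupant enters a room. For linear building models, this protection has been quantified by a Hammersley--Chapman--Robbins bound whose tightness was left open. This paper replaces that bound by an explicit function $\G(\sigma)$ of the noise level $\sigma$. The model is assumed to be known and asymptotically stable, with $n$ states and nonzero static gain, and the measurement record is unlimited. We prove that the worst-case mean squared error of every change time estimator, biased or not, is at least $\G(\sigma)$. This value is never smaller than the earlier bound or the Barankin bound for unbiased estimators. We also prove that the smallest worst-case error lies between $K^{-n}\G(c_1\sigma)$ and $K^{n}\G(c_2\sigma)$ whenever $0<c_1<\sqrt2$ and $c_2>2$, where $K$ depends only on $c_1$ and $c_2$. Both thresholds are optimal. A two-state example shows that neither of the earlier bounds is tight in this sense.
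\end{abstract}

\section{Introduction} \label{sec:intro}

The sensors that regulate the climate of an apartment also record when its residents come and go. One way to protect such data is to add noise before it is transmitted. The resulting protection has been measured by differential privacy~\cite{leny} and by Fisher information~\cite{farokhi}. Since noise degrades control, a designer needs to know how much of it is necessary.

Alisic, Molinari, Par\'e and Sandberg~\cite{source} model an arrival as a step input to a linear system, and measure privacy by the variance of the estimated step time. Their main theorem bounds this variance from below by the Hammersley--Chapman--Robbins (HCR) inequality~\cite{chapman}. They list its tightness, multiple sensors and process noise as open questions. The bound was extended to several inputs and outputs in~\cite{mimo}.

The HCR inequality compares two change times. Barankin's bound~\cite{barankin} compares any number of them, and it is the best possible bound for unbiased estimators at one fixed change time. It was evaluated for time delays in~\cite{swerling} and applied to changes in independent sequences in~\cite{ferrari}. Bounds that do not involve the bias follow from binary tests~\cite{zivzakai}. Minimax results are known for abrupt changes in independent data~\cite{verzelen}, recently also under local differential privacy~\cite{yadav}. In those two works, the change is not filtered by any dynamics.

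Here we consider the mean squared error at the least favorable change time. For a known stable system with nonzero static gain and an unlimited record, we give an explicit lower bound that dominates both the HCR and the Barankin bound. We then show that the same expression determines the optimal error, up to a factor that depends only on the number of states and a shift of the noise level within a window of slightly more than 3~dB. The factor is uniform over all pole and zero locations, noise levels and numbers of sensors. On a finite record, and without stability, we prove a weighted variance inequality that contains the theorem of~\cite{source} as a special case.

Section~\ref{sec:example} describes a sensor for which the HCR bound is misleading. Section~\ref{sec:probform} states the problem and Section~\ref{sec:main} gives the results. The example is evaluated in Section~\ref{sec:revisit}, and Section~\ref{sec:end} concludes. Borrowed techniques are credited where they are used in the Appendix.

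\section{Motivating Example} \label{sec:example}

\subsection{Attack Model}
As in~\cite{source}, an adversary reads the outputs $Y=(y_k)$ of
\begin{equation} \label{eq:model}
M:\begin{cases} x_{k+1}=Ax_k+Bu_k\\ \hspace{11pt} y_k=Cx_k+e_k,\end{cases}
\end{equation}
where $x_k\in\mathbb{R}^n$, $y_k\in\mathbb{R}^q$, and the $e_k$ are independent $\mathcal{N}(0,\sigma^2I)$ vectors. The occupancy $u_k$ equals $0$ before the change time $k^*\geq0$ and $1$ from then on. The adversary knows $M$ and $x_0$, so we may take $x_0=0$. Let $m_j$ be the noise-free output sequence for $k^*=j$, divided by $\sigma$.

\subsection{An Apparent Privacy Leak}
Consider a sensor close to a door. When someone enters, its reading jumps to $\beta_1$ for one sample and then settles at $\beta_0$, where $\beta_1\geq\beta_0>0$. This is the two-state system
\begin{equation} \label{eq:door}
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}\beta_1&\beta_0-\beta_1\end{bmatrix}.
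\end{equation}
On an unlimited record and for $j\neq k$,
\begin{equation*}
\|m_j-m_k\|^2=E+s|j-k|,
\end{equation*}
with $E=2\beta_1(\beta_1-\beta_0)/\sigma^2$ and $s=\beta_0^2/\sigma^2$. Every pair $E\geq0$, $s>0$ occurs. For $E=16$ and $s=0.01$, any two change times are easy to tell apart, and the bound of~\cite{source} certifies a standard deviation of only $0.025$ samples.

\subsection{Defender Model}
The defender chooses $\sigma$, and would respond to this figure by adding noise. However, the small offset leaves the adversary with hundreds of candidate times, and the noise can imitate the spike at any of them. The root mean squared error will turn out to be at least 97 samples in the worst case. To avoid adding needless noise, the defender needs a bound that is known to be close to the truth.

\section{Problem Formulation} \label{sec:probform}

On a record $(y_k)_{k=0}^N$, Theorem~1 of~\cite{source} states that an estimator $\psi$ with bias $g$ satisfies
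\begin{equation} \label{eq:old}
\mathrm{Var}(\psi|k^*)\geq\max_{1\leq\tau\leq N-k^*}\frac{(\tau+g(k^*+\tau)-g(k^*))^2}{\e^{\|m_{k^*+\tau}-m_{k^*}\|^2}-1}.
\end{equation}
Write $H(z)=C(zI-A)^{-1}B$. Except in Theorem~\ref{thm:finite}, we make the following assumption.

\begin{ass} \label{ass}
All eigenvalues of $A$ lie in the open unit disc, $H(1)\neq0$, and the record $(y_k)_{k\geq0}$ is unlimited.
\end{ass}

Parseval's formula then gives $\|m_j-m_k\|^2=S(j-k)$, where
\begin{equation} \label{eq:S}
\begin{aligned}
S(\tau)&=\int_{-\pi}^{\pi}(1-\cos\omega\tau)\phi(\omega)\,\mathrm{d}\omega,\\
\phi(\omega)&=\frac{\|H(\e^{\mathrm{i}\omega})\|^2}{2\pi\sigma^2(1-\cos\omega)}.
\end{aligned}
\end{equation}
Put $\rho(\tau)=\e^{-S(\tau)/2}$. For unbiased estimators, \eqref{eq:old} and Barankin's bound become, respectively,
\begin{align*}
\B(\sigma)&=\sup_{\tau\geq1}\frac{\tau^2}{\e^{S(\tau)}-1},\\
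\B^*(\sigma)&=\sup_{c}\frac{\left(\sum_t c_t\,t\,\rho(t)\right)^2}{\sum_{t,t'}c_tc_{t'}\rho(t-t')},
\end{align*}
where $c$ ranges over nonzero, finitely supported real sequences on $\mathbb{Z}$. By Barankin's theorem~\cite{barankin}, for each $k^*$ some unbiased estimator has variance at most $\B^*(\sigma)$ at $k^*$. No bound at a single change time can therefore exceed $\B^*(\sigma)$. That estimator is tuned to $k^*$, though, and the adversary does not know $k^*$. We require one estimator to serve all change times.

\begin{prob} \label{prob}
Determine, in terms of the model $M$,
\begin{equation*}
\V(\sigma)=\inf_{\psi}\,\sup_{k^*\geq0}\Ex\left[(\psi(Y,M)-k^*)^2\,\big|\,k^*\right].
\end{equation*}
\end{prob}

\begin{rem}
White Gaussian process noise and a positive definite sensor covariance are also covered, provided that the noises and $x_0$ are independent and $x_0$ is Gaussian with the stationary prediction error covariance. Run the stationary Kalman predictor with zero input, and let $L$ be its gain and $\Sigma$ its innovation covariance. The normalized innovations are equivalent to $Y$. They obey \eqref{eq:model} with matrices $(A-LC,B,\Sigma^{-1/2}C)$ and unit noise, and this system inherits Assumption~\ref{ass}. Replacing $\sigma$ by $c\sigma$ then means multiplying all covariances by $c^2$.
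\end{rem}

\section{Main Results} \label{sec:main}

Our answer to Problem~\ref{prob} is expressed by
\begin{equation} \label{eq:G}
\G(\sigma)=\frac{\sum_{\tau\in\mathbb{Z}}\tau^2\,\e^{-S(\tau)/2}}{\sum_{\tau\in\mathbb{Z}}\e^{-S(\tau)/2}}.
\end{equation}
It uses the same numbers $S(\tau)$ as $\B(\sigma)$. To obtain $\G(c\sigma)$, replace $S$ by $S/c^2$.

\begin{thm} \label{thm:main}
Let $M$ have $n$ states and satisfy Assumption~\ref{ass}.

(a) For every $\sigma>0$,
\begin{equation} \label{eq:chain}
\B(\sigma)\leq\B^*(\sigma)\leq\G(\sigma)\leq\V(\sigma).
\end{equation}

(b) Let $0<c_1<\sqrt2$ and $c_2>2$. There is a constant $K$, depending only on $c_1$ and $c_2$, such that for every $\sigma>0$,
\begin{equation} \label{eq:two}
K^{-n}\,\G(c_1\sigma)\leq\V(\sigma)\leq K^{n}\,\G(c_2\sigma).
\end{equation}
Moreover, some unbiased estimator has variance at most $K^n\G(c_2\sigma)$ at every change time.
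\end{thm}

\begin{proof}
Part (a) is proved in Appendix~B and part (b) in Appendices~C--E.
\end{proof}

The constant $K$ given by the proof is large. Part (a) is therefore the one to use as a numerical certificate, while part (b) shows that $\G$ follows the true error across all systems of a given order. The last inequality in \eqref{eq:chain} comes from the next result. Products of two vectors, such as $dF$, are entrywise.

\begin{thm} \label{thm:finite}
Consider any model \eqref{eq:model} on a finite record, or a model satisfying Assumption~\ref{ass}. Let $\Theta$ be a finite set of change times with distinct $m_j$, and let $R_{jk}=\e^{-\|m_j-m_k\|^2/2}$ for $j,k\in\Theta$. Let $\psi$ have finite variance and mean $F_j=j+g(j)$ at each $j\in\Theta$. Then, for all weights $\kappa_j\geq0$ and with $d=R\kappa$,
\begin{align}
\sum_{j}\kappa_j&d_j\mathrm{Var}(\psi|j)\nonumber\\
&\geq(dF)^\top R^{-1}(dF)-(\kappa F)^\top R(\kappa F)\label{eq:fin1}\\
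&\geq\sum_{j,k}\kappa_j\kappa_kR_{jk}(F_j-F_k)^2.\label{eq:fin2}
\end{align}
\end{thm}

\begin{proof}
The proof is in Appendix~A.
\end{proof}

With $\Theta=\{k^*,k^*+\tau\}$ and $\kappa=(1,0)$, inequality \eqref{eq:fin1} is exactly the $\tau$th term of \eqref{eq:old}. With a larger $\Theta$ and all weight on $k^*$, it is Barankin's bound. The gain comes from spreading the weight.

Many thermal models have monotone step responses, as does the one-state system studied in~\cite{source}. For such models the constant is small and does not depend on $n$.

\begin{cor} \label{cor}
Let Assumption~\ref{ass} hold, and let the step response of each sensor be monotone. Then
\begin{equation*}
\G(\sigma)\leq\V(\sigma)\leq3\,\G(2\sigma).
\end{equation*}
\end{cor}

\begin{proof}
The proof is at the end of Appendix~E.
\end{proof}

\subsection{Signal to Noise Ratio}
For the system \eqref{eq:door}, put $r=\e^{-s/2}$ and $\alpha=\e^{-E/2}$. Summing the geometric series in \eqref{eq:G} gives
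\begin{equation} \label{eq:Gdoor}
\G(\sigma)=\frac{2\alpha r(1+r)}{(1-r)^2(1-r+2\alpha r)}.
\end{equation}
Suppose first that there is no spike, so that $E=0$. For a weak signal, $\G\sim8/s^2$, whereas $\B\approx0.65/s^2$. For a strong signal, $\G\sim2\e^{-s/2}$, whereas $\B\sim\e^{-s}$. The same family shows that the window in \eqref{eq:two} cannot be narrowed.

\begin{prop} \label{prop:sharp}
Over the systems \eqref{eq:door}, the ratio $\V(\sigma)/\G(c\sigma)$ is unbounded if $0<c<2$, and has infimum zero if $c>\sqrt2$.
\end{prop}

\begin{proof}
The proof is in Appendix~F.
\end{proof}

The threshold $2$ comes from confusing two neighboring times, and $\sqrt2$ from locating a spike among many candidates. The 3~dB between them mirrors the gap between the cutoff rate and the capacity of orthogonal signals~\cite{gallager}.

\subsection{System Dynamics}
When a fast transient is combined with a small static gain, no rescaling of the noise makes the earlier bounds tight.

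\begin{prop} \label{prop:gap}
For the system \eqref{eq:door}, $\B^*(\sigma)\leq2\e^{-E/2}/s^2$. Consequently, for every $c>0$, the ratios $\G(\sigma)/\B^*(c\sigma)$ and $\G(\sigma)/\B(c\sigma)$ are unbounded over these systems.
\end{prop}

\begin{proof}
The first claim is proved in Appendix~F. It gives $s^2\B^*(c\sigma)\leq2c^4\e^{-E/(2c^2)}$. By \eqref{eq:Gdoor}, $s^2\G(\sigma)\to8$ as $s\to0$ with $E$ fixed. Now let $E\to\infty$, and use $\B\leq\B^*$.
\end{proof}

The Ziv--Zakai sum $\sum_{\tau\geq1}\tau\,\Phi(-\sqrt{S(\tau)}/2)$, where $\Phi$ is the standard normal distribution function, has the same defect. Here it is at most $32\e^{-E/8}/s^2$. It does exceed $\G(\sigma)$ when $E=0$ and $s$ is large, so neither of these two dominates the other.

\subsection{Sensor Design}
The model enters $\G$ only through $\|H(\e^{\mathrm{i}\omega})\|/\sigma$. By Lemma~\ref{lem:gin} in the Appendix, lowering this gain on any band of frequencies cannot decrease $\G$. In particular, $\G$ is nondecreasing in $\sigma$, and exposing an additional sensor cannot increase it.

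A defender who requires $\V\geq v$ can thus solve $\G(\sigma_0)=v$ by bisection. The noise level $\sigma_0$ is sufficient by \eqref{eq:chain}. At the level $\sigma_0/c_2$, an attack with variance at most $K^nv$ exists by \eqref{eq:two}.

\section{Example Revisited} \label{sec:revisit}

Table~\ref{tab} evaluates the bounds for the door sensor. The entries come from the formulas above and involve no simulation.

\begin{table}[h]
\caption{Bounds for \eqref{eq:door} with $s=0.01$, in squared samples and rounded to two digits}
\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$E$ & $\B$ & Upper bound on $\B^*$ & $\G$\\ \hline
0 & $6.5\cdot10^{3}$ & $2.0\cdot10^{4}$ & $8.0\cdot10^{4}$\\
4 & $99$ & $2.7\cdot10^{3}$ & $7.9\cdot10^{4}$\\
8 & $1.8$ & $3.7\cdot10^{2}$ & $7.1\cdot10^{4}$\\
16 & $6.1\cdot10^{-4}$ & $6.7$ & $9.5\cdot10^{3}$\\ \hline
\end{tabular}
\end{center}
\end{table}

The earlier bounds decay exponentially as soon as the spike appears. By \eqref{eq:Gdoor}, $\G$ hardly changes until $\e^{E/2}$ is comparable to $4/s$, which is the effective number of candidates left by the offset. The last row is the case from Section~\ref{sec:example}, where $\sqrt{\G}\approx97$ samples.

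\section{Conclusions} \label{sec:end}

For known stable linear models with nonzero static gain and an unlimited record, \eqref{eq:G} bounds the worst-case error of every change time estimator and dominates the HCR and Barankin bounds. It is tight in the sense of \eqref{eq:two}, with optimal thresholds on the noise level. The bound of~\cite{source} fails to be tight in this sense already for two states.

We have not settled the endpoints $c_1=\sqrt2$ and $c_2=2$, or the best dependence on $n$. Unknown step sizes and repeated changes in occupancy also remain to be treated.

\newpage
\onecolumn
\section*{Appendix}

When only finitely many change times are considered, the projection of the data onto the span of the differences $m_j-m_k$ is sufficient. We may then assume that $Y=m_j+\zeta$, with $\zeta$ standard normal in a finite-dimensional space, and we may replace the $m_j$ by any vectors with the same mutual distances. Conditioning an estimator on this statistic preserves its mean and does not increase its variance.

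\subsection*{A. Proof of Theorem~\ref{thm:finite}}

The proof passes to sums and differences of two copies, a device familiar from~\cite{ginibre,regev}. By continuity and homogeneity, assume that all $\kappa_j>0$ and that $\kappa^\top R\kappa=1$. Draw $(\theta,\eta)=(j,k)$ with probability $\kappa_j\kappa_kR_{jk}$, independently of $\zeta$. Put $Y=m_\theta+\zeta$ and $D=Y+m_\eta$. By the parallelogram law, the density of $(\theta,\eta,D)$ at $(j,k,z)$ is proportional to
\begin{equation*}
\kappa_j\kappa_k\,\e^{-\|m_j-m_k\|^2/2-\|z-m_j-m_k\|^2/2}=\kappa_j\e^{-\|z/2-m_j\|^2}\cdot\kappa_k\e^{-\|z/2-m_k\|^2}.
\end{equation*}
Thus $\theta$ and $\eta$ are independent and identically distributed given $D$.

For $v\in\mathbb{R}^\Theta$, let $\bar v=\Ex[v_\theta|D]=\Ex[v_\theta|D,\eta]$, so that $\Ex\bar v^2=\Ex[v_\theta v_\eta]$. The statistic $\Xi=\psi(Y)+F_\eta$ is a function of $(D,\eta)$. Hence
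\begin{equation*}
\Ex[\Xi\bar v]=\Ex[\Xi v_\theta]=\Ex[(F_\theta+F_\eta)v_\theta],\qquad \Ex\,\Xi^2=\sum_j\kappa_jd_j\mathrm{Var}(\psi|j)+\Ex(F_\theta+F_\eta)^2.
\end{equation*}
Expanding $\Ex(\Xi-\bar v-\bar F)^2\geq0$ and writing $c=\kappa v$, we obtain
\begin{equation*}
\sum_j\kappa_jd_j\mathrm{Var}(\psi|j)\geq2\Ex[F_\theta v_\theta]-\Ex[v_\theta v_\eta]-\Ex[F_\theta F_\eta]=2c^\top(dF)-c^\top Rc-(\kappa F)^\top R(\kappa F).
\end{equation*}
The matrix $R$ is positive definite, since the $m_j$ are distinct. The maximum over $c$ is \eqref{eq:fin1}, and the value at $c=\kappa F$ is \eqref{eq:fin2}. \hfill\QED

\subsection*{B. Proof of Theorem~\ref{thm:main}(a)}

Integrals over frequency are taken over $(-\pi,\pi)$. A \emph{spectrum} is an even measurable function $f\geq0$ with $\int\omega^2f<\infty$. For real $t$, put $S_f(t)=\int(1-\cos\omega t)f$. Then $S_f(t-t')$ is half the squared distance between $\e^{\mathrm{i}\omega t}-1$ and $\e^{\mathrm{i}\omega t'}-1$ in $L^2(f)$. Therefore $\sqrt{S_f}$ is subadditive, and $\e^{-S_f(t-t')}$ is a positive semidefinite kernel.

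Call $f$ \emph{proper} if $\omega^2f(\omega)$ is bounded away from zero near $\omega=0$. In that case $S_f$ grows at least linearly, and we define
\begin{equation*}
Z(f)=\sum_{t\in\mathbb{Z}}\e^{-S_f(t)},\qquad Z_2(f)=\sum_{t\in\mathbb{Z}}t^2\e^{-S_f(t)},\qquad\Gamma(f)=\frac{Z_2(f)}{Z(f)}.
\end{equation*}
The spectrum $\phi$ in \eqref{eq:S} is proper, and $\G(c\sigma)=\Gamma(\phi/(2c^2))$. The next lemma is a case of Ginibre's inequalities~\cite{ginibre}.

\begin{lem} \label{lem:gin}
Let $f$ be a proper spectrum and $b$ a spectrum.
(i) The kernel $\mathcal{K}_f(a,a')=\e^{-S_f(a+a')-S_f(a-a')}$ is positive semidefinite on $\mathbb{R}$.
(ii) $\Gamma(f+b)\leq\Gamma(f)$.
(iii) $\sum_t\e^{-S_f(t)}\cos\omega t\geq0$ for all $\omega$, and $Z(f+b)\geq\e^{-\int b}Z(f)$.
\end{lem}

\begin{proof}
Part (i) follows from the Schur product theorem and
\begin{equation*}
\mathcal{K}_f(a,a')=\e^{-2S_f(a)}\e^{-2S_f(a')}\exp\Big(2\int(1-\cos\omega a)(1-\cos\omega a')f\Big).
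\end{equation*}
The map $(a,a')\mapsto(a+a',a-a')$ is a bijection from $\mathbb{D}=\mathbb{Z}^2\cup(\mathbb{Z}+\frac12)^2$ to $\mathbb{Z}^2$. Hence
\begin{equation*}
Z_2(f)Z(f+b)-Z(f)Z_2(f+b)=4\sum_{\mathbb{D}}aa'\,\mathcal{K}_f(a,a')\,\e^{-S_b(a-a')}\geq0,
\end{equation*}
which is (ii). A summable positive semidefinite sequence has a nonnegative Fourier series, which is the first claim in (iii). It follows that the mean of $S_b$ under the distribution $\e^{-S_f}/Z(f)$ is at most $\int b$. Jensen's inequality gives the second claim.
\end{proof}

\emph{Proof that $\B\leq\B^*$.} Take $c_0=-1$, $c_\tau=1/\rho(\tau)$, and all other entries zero.

\emph{Proof that $\B^*\leq\G$.} Let $\hat\rho(x)=\sum_t\rho(t)\cos xt$. The kernel $\mathcal{K}_{\phi/2}$ is even in each variable, so
\begin{equation*}
\hat\rho(x)\hat\rho(y)=\sum_{\mathbb{D}}\mathcal{K}_{\phi/2}(a,a')\cos((x+y)a)\cos((x-y)a').
\end{equation*}
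The Cauchy--Schwarz inequality for this positive semidefinite form yields
\begin{equation*}
\hat\rho(x)^2\hat\rho(y)^2\leq\hat\rho(x+y)\,\hat\rho(x-y)\,\hat\rho(0)^2,
\end{equation*}
a version of the inequality of~\cite{regev,price}. Taking $y=x$ shows that $\hat\rho(x)>0$ implies $\hat\rho(2x)>0$, so $\hat\rho$ is positive everywhere. Comparing the terms of order $y^2$ as $y\to0$ gives $(\hat\rho')^2/\hat\rho\leq\hat\rho''+\G(\sigma)\hat\rho$.

With $\hat c(x)=\sum_tc_t\e^{\mathrm{i}tx}$, the quotient that defines $\B^*$ equals $|\int\hat c\hat\rho'|^2/(2\pi\int|\hat c|^2\hat\rho)$. We use Cauchy--Schwarz once more, together with $\int\hat\rho''=0$ and $\int\hat\rho=2\pi$, and get
\begin{equation} \label{eq:fisher}
\B^*(\sigma)\leq\frac1{2\pi}\int\frac{(\hat\rho')^2}{\hat\rho}\leq\G(\sigma).
\end{equation}
The middle term is the discrete analogue of Swerling's formula~\cite{swerling}.

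\emph{Proof that $\G\leq\V$.} Let $\psi$ have mean squared error at most $v<\infty$ at every change time, so that $|g|\leq\sqrt v$. Apply \eqref{eq:fin2} with $\Theta=\{0,\dots,L\}$ and $\kappa_j=1$. Dropping the terms $(g(j)-g(k))^2$ leaves
\begin{equation*}
v\sum_{j,k=0}^L\rho(j-k)\geq\sum_{j,k=0}^L(j-k)^2\rho(j-k)+4\sum_{\tau=1}^L\tau\rho(\tau)\sum_{k=0}^{L-\tau}\big(g(k+\tau)-g(k)\big).
\end{equation*}
The innermost sum telescopes and is at most $2\tau\sqrt v$ in absolute value. The last term is therefore bounded uniformly in $L$. Dividing by $L$ and letting $L\to\infty$ gives $v\geq\G(\sigma)$. \hfill\QED

\subsection*{C. Decomposing the Spectrum into Layers}

Both halves of Theorem~\ref{thm:main}(b) use the following construction. Let $f$ be a positive multiple of $\phi$, and fix $0<\delta\leq1/3$. We write $x\lesssim y$ if $x\leq K^ny$ with $K$ depending only on $\delta$. Constants in $O(n)$ also depend only on $\delta$.

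For $T>0$, the set $\{f>T\}$ is the set where a trigonometric polynomial of degree at most $n+1$ is positive. This polynomial is nonzero because $H(1)\neq0$. The set therefore consists of at most $J=2n+3$ intervals.

Since $\int f=\infty$, there are levels $0=T_0<T_1<\cdots$, tending to infinity, with $\int\min(f,T_i)=i$. Define
\begin{equation*}
b_i=\min(f,T_i),\qquad f_i=f-b_i,\qquad I_i=\{t\in\mathbb{Z}:T_i\leq|t|<T_{i+1}\},\qquad z_i=\sum_{t\in I_i}\e^{-\delta S_{f_i}(t)}.
\end{equation*}
Each $f_i$ is proper. Put $\hat b_i(t)=\int b_i\cos\omega t=i-S_{b_i}(t)$. Writing $b_i=\int_0^{T_i}\mathbf{1}\{f>T\}\,\mathrm{d}T$ and integrating the cosine over each interval shows that
\begin{equation} \label{eq:flat}
|t|\,|\hat b_i(t)|\leq2JT_i,\qquad\text{and hence}\qquad|S_{b_i}(t)-i|=|\hat b_i(t)|\leq2J\quad\text{for }|t|\geq T_i.
\end{equation}
Thus $b_i$ contributes an almost constant amount on $I_i$. The next lemma shows that the remainder $f_i$ has only $O(n)$ degrees of freedom there.

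\begin{lem} \label{lem:cells}
The nonnegative part $I_i^+$ of $I_i$ can be partitioned into cells $\cC$ such that $S_{f_i}(t-t')\leq J$ for all $t,t'$ in the same cell, and
\begin{equation*}
\sum_{\cC}\e^{-\delta s_{\cC}}\lesssim1,\qquad\text{where }s_{\cC}=\min_{t\in\cC}S_{f_i}(t).
\end{equation*}
Moreover, $z_i\lesssim Z(6f_i)$.
\end{lem}

\begin{proof}
Assume that $I_i^+$ is nonempty, and let $t_0$ minimize $S_{f_i}$ on it. On the set $\{f>T_{i+1}\}$ we have $b_{i+1}-b_i=T_{i+1}-T_i$, so this set has measure at most $1/(T_{i+1}-T_i)$. For $t\in I_i^+$, the function $\omega(t-t_0)$ therefore varies by at most $1$ on each of its intervals. Subtract a multiple of $2\pi$ on each interval to obtain a function $\xi_t$ with $|\xi_t|\leq\pi+1$.

We have $1-\cos x\geq x^2/12$ for $|x|\leq\pi+1$, and $S_{f_{i+1}}\leq S_{f_i}\leq S_{f_{i+1}}+2$. With norms in $L^2(f_{i+1})$, it follows that
\begin{equation*}
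\|\xi_t\|^2\leq12S_{f_i}(t-t_0)\leq48S_{f_i}(t),\qquad S_{f_i}(t-t')\leq\tfrac12\|\xi_t-\xi_{t'}\|^2+2.
\end{equation*}
Each $\xi_t$ is a linear combination of $\omega$ and at most $J$ indicator functions, so the $\xi_t$ span a Euclidean space of dimension at most $J+1$. Divide this space into the unit cubes of an orthonormal coordinate grid. A cell consists of all $t$ whose $\xi_t$ lie in one cube. Within a cell, $S_{f_i}(t-t')\leq(J+1)/2+2\leq J$. Also,
\begin{equation*}
\sum_{\cC}\e^{-\delta s_{\cC}}\leq\Big(2\sum_{l\geq0}\e^{-\delta l^2/48}\Big)^{J+1}\lesssim1.
\end{equation*}
Finally, $|\cC|\leq\e^{6J}Z(6f_i)$ for each cell, and $z_i\leq2\sum_{\cC}|\cC|\e^{-\delta s_{\cC}}$.
\end{proof}

Next we perturb the spectrum slightly, so that one layer dominates.

\begin{lem} \label{lem:tilt}
Let $2\delta\leq\gamma\leq2$. There is an index $\nu\geq0$ such that
\begin{equation*}
h=(\gamma+\delta)f_\nu+(\gamma-\delta)b_\nu\qquad\text{and}\qquad w_i=\gamma i+\delta|i-\nu|-\delta\nu
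\end{equation*}
satisfy, for all $i\geq0$,
\begin{align}
S_h(t)&\geq w_i+(\gamma-\delta)S_{f_i}(t)-O(n)\qquad\text{for }t\in I_i,\label{eq:t1}\\
\e^{-w_i}z_i&\lesssim\e^{-\delta|i-\nu|}\,\e^{-w_\nu}Z(6f_\nu)\leq\e^{-\delta|i-\nu|}Z(h).\label{eq:t2}
\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:flat}, $\e^{-\delta i}z_i\leq\e^{2J}Z(\delta f)$, so $\e^{-\gamma i}z_i\to0$. Since $z_0\geq1$, we can choose $\nu$ to maximize $\e^{-\gamma i}z_i$. For $i\leq\nu$ we have $h\geq(\gamma-\delta)(f_i+b_i)$. For $i>\nu$ we use $h=(\gamma+\delta)(f_i+b_i)-2\delta b_\nu$. In both cases \eqref{eq:flat} gives \eqref{eq:t1}.

By the choice of $\nu$, $\e^{-w_i}z_i\leq\e^{-\delta|i-\nu|}\e^{-w_\nu}z_\nu$, and Lemma~\ref{lem:cells} bounds $z_\nu$. Lemma~\ref{lem:gin}(iii) gives $Z(h)\geq\e^{-w_\nu}Z((\gamma+\delta)f_\nu)\geq\e^{-w_\nu}Z(6f_\nu)$. This proves \eqref{eq:t2}.
\end{proof}

\subsection*{D. The Lower Bound in Theorem~\ref{thm:main}(b)}

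In this part, $f=\phi/4$. We show that two clusters of change times are hard to distinguish, by comparing both with a record that contains one signal from each. The truncation along a random walk is borrowed from the theory of Gaussian multiplicative chaos~\cite{berestycki}.

\begin{lem} \label{lem:cluster}
Let $\cC\subset I_i^+$ be a cell from Lemma~\ref{lem:cells}, and let $\tau=\max\cC$. Then
\begin{equation*}
|\cC|\,\tau^2\lesssim\V(\sigma)\,\e^{(1+\delta)s_{\cC}}\,\Omega_i,\qquad\text{where }\Omega_i=\sum_{j=0}^i\e^{(1+\delta)(i-j)}z_j.
\end{equation*}
\end{lem}

\begin{proof}
\emph{Step 1: reduction to a test.} Assume $\tau>0$. Choose $\cA\subset\cC$ with at least half of the points and diameter at most $\tau/2$, and let $\cA'=\cA+\tau$. Every point of $\cA'$ exceeds every point of $\cA$ by at least $\tau/2\geq T_i/2$. Let $P$ and $P'$ be the laws of $Y$ when $k^*$ is uniform on $\cA$ and on $\cA'$, respectively. Comparing an estimator with the midpoint of the gap gives
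\begin{equation} \label{eq:test}
\V(\sigma)\geq\frac{\tau^2}{32}\int\min(\mathrm{d}P,\mathrm{d}P').
\end{equation}

\emph{Step 2: coordinates.} Since $S=4S_{b_i}+4S_{f_i}$, we may represent the means as $m_a=(\mu_a,v_a)$ with $\mu_a=(\mu_a^0,\dots,\mu_a^{i-1})$. Here the blocks lie in orthogonal subspaces, and for $a,\tilde a\in\cA\cup\cA'$,
\begin{equation*}
\langle\mu_a^l,\mu_{\tilde a}^l\rangle=2(\hat b_{l+1}-\hat b_l)(a-\tilde a),\qquad\|v_a-v_{\tilde a}\|^2=4S_{f_i}(a-\tilde a).
\end{equation*}
Fix $a_0\in\cA$ and translate the last block so that $v_{a_0}+v_{a_0+\tau}=0$. Then $\|v_{a_0}\|=\sqrt{S_{f_i}(\tau)}\leq\sqrt{s_{\cC}}+\sqrt J$. Put $r=\sqrt{s_{\cC}}+3\sqrt J$. By Lemma~\ref{lem:cells} and \eqref{eq:flat}, all $a\in\cA$ and $a'\in\cA'$ satisfy
\begin{equation} \label{eq:cross}
\|v_a\|,\ \|v_{a'}\|\leq r,\qquad\|v_a+v_{a'}\|\leq4\sqrt J,\qquad|\langle\mu_a,\mu_{a'}\rangle|\leq8J.
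\end{equation}

\emph{Step 3: a record with two signals.} Let $\Lambda_a=\exp(\langle m_a,Y\rangle-\|m_a\|^2/2)$. The densities $L$ and $L'$ of $P$ and $P'$ with respect to $\mathcal{N}(0,I)$ are the averages of $\Lambda_a$ over $\cA$ and $\cA'$. Let $Q$ be the uniform mixture of $\mathcal{N}(m_a+m_{a'},I)$ over $(a,a')\in\cA\times\cA'$. Its density is the average of $\Lambda_a\Lambda_{a'}\e^{-\langle m_a,m_{a'}\rangle}$, which is at most $\e^{r^2+8J}LL'$ by \eqref{eq:cross}. Since $\min(L,L')\geq LL'/(L+L')$,
\begin{equation} \label{eq:overlap}
\int\min(\mathrm{d}P,\mathrm{d}P')\geq\e^{-r^2-8J}\,\Ex_Q\frac1{L+L'}.
\end{equation}

\emph{Step 4: truncation.} Fix $(a,a')$ and let $Y=m_a+m_{a'}+\zeta$. Put $U_j=\sum_{l=j}^{i-1}\langle\mu_a^l,\zeta\rangle$. Then $U_i=0,U_{i-1},\dots,U_0$ is a random walk with $\mathcal{N}(0,2)$ steps. The maximal inequality for the martingale $\exp(\frac\delta2U_j-\frac{\delta^2}4(i-j))$ shows that the event
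\begin{equation*}
\mathcal{E}=\left\{U_j\leq\tfrac\delta2(i-j)+\tfrac4\delta\ \text{ for all }0\leq j\leq i\right\}
\end{equation*}
has probability at least $1-\e^{-2}>3/4$.

Take $\tilde a\in\cA$. The difference $t=\tilde a-a$ lies in $I_j$ for some $j\leq i$. The covariance of $\langle m_{\tilde a},\zeta\rangle$ and $U_j$ is
\begin{equation*}
\varrho=2(\hat b_i-\hat b_j)(t)=2\big(i-j-S_{f_j}(t)+S_{f_i}(t)\big)\leq2\big(i-j-S_{f_j}(t)+J\big).
\end{equation*}
By \eqref{eq:flat} and \eqref{eq:cross}, $\langle m_{\tilde a},m_a+m_{a'}\rangle\leq\varrho+12J+4r\sqrt J$. With $\lambda=1-\delta/2$, we get
\begin{equation*}
\log\Ex\big[\Lambda_{\tilde a}\e^{-\lambda U_j}\big]=\langle m_{\tilde a},m_a+m_{a'}\rangle-\lambda\varrho+\lambda^2(i-j)\leq\big(1+\tfrac{\delta^2}4\big)(i-j)-\delta S_{f_j}(t)+4r\sqrt J+O(n).
\end{equation*}
On $\mathcal{E}$ we have $\lambda U_j\leq\frac\delta2(i-j)+\frac4\delta$, and therefore
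\begin{equation*}
\Ex[\Lambda_{\tilde a}\mathbf{1}_{\mathcal{E}}]\lesssim\e^{4r\sqrt J}\,\e^{(1+\delta)(i-j)}\,\e^{-\delta S_{f_j}(t)}.
\end{equation*}
Averaging over $\tilde a$ gives $\Ex[L\mathbf{1}_{\mathcal{E}}]\lesssim\e^{4r\sqrt J}\Omega_i/|\cC|$. The same bound holds for $L'$ on the corresponding event $\mathcal{E}'$ built from $a'$.

The event $\mathcal{E}\cap\mathcal{E}'$ has probability at least $1/2$, so the Cauchy--Schwarz inequality gives
\begin{equation*}
\Ex\frac1{L+L'}\geq\frac1{4\,\Ex[(L+L')\mathbf{1}_{\mathcal{E}\cap\mathcal{E}'}]}\gtrsim\frac{|\cC|\,\e^{-4r\sqrt J}}{\Omega_i}.
\end{equation*}
This holds for every $(a,a')$, and hence under $Q$. Combine it with \eqref{eq:test}, \eqref{eq:overlap} and $r^2+4r\sqrt J\leq(1+\delta)s_{\cC}+O(n)$.
\end{proof}

Now choose $\delta\leq1/3$ with $1+4\delta\leq2/c_1^2$, and apply Lemma~\ref{lem:tilt} with $\gamma=1+3\delta$. Then $w_i-w_j\geq(1+2\delta)(i-j)$ for $j\leq i$. By \eqref{eq:t1} and Lemmas~\ref{lem:cluster} and~\ref{lem:cells},
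\begin{equation*}
\sum_{t\in I_i}t^2\e^{-S_h(t)}\lesssim\e^{-w_i}\sum_{\cC}|\cC|(\max\cC)^2\e^{-(1+2\delta)s_{\cC}}\lesssim\V(\sigma)\,\e^{-w_i}\Omega_i\leq\V(\sigma)\sum_{j=0}^i\e^{-\delta(i-j)}\e^{-w_j}z_j.
\end{equation*}
Summing over $i$ and using \eqref{eq:t2} gives $Z_2(h)\lesssim\V(\sigma)Z(h)$. Since $h\leq(1+4\delta)f\leq\phi/(2c_1^2)$, Lemma~\ref{lem:gin}(ii) yields $\G(c_1\sigma)\leq\Gamma(h)\lesssim\V(\sigma)$. \hfill\QED

\subsection*{E. The Upper Bound in Theorem~\ref{thm:main}(b), and Corollary~\ref{cor}}

For a spectrum $f$, let $X_f(t)=W(t)-S_f(t)/2$ for $t\in\mathbb{Z}$. Here $W$ is a centered Gaussian process with $W(0)=0$ and $\Ex(W(t)-W(t'))^2=S_f(t-t')$. If $f$ is proper, define
\begin{equation*}
p_t=\frac{\e^{X_f(t)}}{\sum_j\e^{X_f(j)}},\qquad\Psi_f=\sum_tt\,p_t,\qquad V(f)=\Ex\Psi_f^2.
\end{equation*}
We have $\Ex\e^{X_f(t)/2}=\e^{-S_f(t)/8}$, so the denominator is finite almost surely. Since $p_t\leq\e^{X_f(t)/2}$, all moments used below are finite.

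The adversary can extend the record to negative times with simulated noise, and then average all $j\in\mathbb{Z}$ with weights proportional to their likelihoods. This is Pitman's estimator~\cite{pitman}. The log-likelihood ratios of $k^*+t$ against $k^*$ have the law of $X_\phi$, so the estimation error has the law of $\Psi_\phi$ for every $k^*\geq0$. Averaging over the simulated noise removes the randomization without changing the mean or increasing the variance. In particular, $\V(\sigma)\leq V(\phi)$.

\begin{lem} \label{lem:pitman}
Let $f$ be a proper spectrum and $b$ a spectrum. Then $\Ex\Psi_f=0$, $V(f)=\frac12\sum_tt^2\,\Ex p_t$, and $V(f+b)\leq V(f)$. The weights of $X_{8f}$ satisfy $\Ex p_t\leq\e^{-S_f(t)}/Z(6f)$, and consequently
\begin{equation} \label{eq:pit}
V(8f)\leq\frac{Z_2(f)}{2Z(6f)}.
\end{equation}
\end{lem}

\begin{proof}
We use the change of measure of~\cite{dieker}. Write $X=X_{f+b}=X_f+X_b$ with independent summands, and let $p_t$ be the weights of $X$. Weighting the probability law by $\e^{X(t)}$ preserves all covariances. It changes the mean of $X_f(j)$ to $(S_f(t)-S_f(j-t))/2$, and likewise for $X_b$. It therefore translates both processes by $t$, up to additive constants.

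Let $\Xi$ be a function of $(X_f,X_b)$ that ignores additive constants and increases by $t$ under this translation. For measurable $\ell\geq0$,
\begin{equation} \label{eq:shift}
\Ex\,\ell(\Xi)=\sum_t\Ex\big[\e^{X(t)}p_0\,\ell(\Xi)\big]=\sum_t\Ex\big[p_{-t}\,\ell(\Xi+t)\big]=\Ex\sum_tp_t\,\ell(\Xi-t).
\end{equation}
For $\ell(x)=x^2$, the right side is minimized by $\Xi=\Psi_{f+b}$. Since $\Psi_f$ is a competitor, $V(f+b)\leq V(f)$. Next take $b=0$ and $\Xi=\Psi_f$. Then $\ell(x)=x^2$ gives $V(f)=\sum_tt^2\Ex p_t-V(f)$, and the positive and negative parts of $x$ give $\Ex\Psi_f=0$.

Now let $X=X_{8f}$ and $\chi_j=\e^{-6S_f(j)}/Z(6f)$. By Jensen's inequality, every integer $l$ satisfies
\begin{equation*}
\sum_j\e^{X(j)}\geq Z(6f)\exp\sum_j\chi_j\big(X(l+j)+6S_f(j)\big).
\end{equation*}
The geometric mean of the cases $l=0$ and $l=t$ gives $p_t\leq\e^U/Z(6f)$, where
\begin{equation*}
U=X(t)-\tfrac12\sum_j\chi_j\big(X(j)+X(t+j)\big)-6\sum_j\chi_jS_f(j).
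\end{equation*}
Put $c=\cos\omega t$ and $a=1-\sum_j\chi_j\cos\omega j$. By Lemma~\ref{lem:gin}(iii), $0\leq a\leq1$. The variable $U$ is Gaussian, with
\begin{align*}
\Ex U&=\int\big[-2(1-c)+2a(1+c)-6a\big]f,\\
\tfrac12\mathrm{Var}\,U&=2\int\big|\e^{\mathrm{i}\omega t}-\tfrac12(1-a)(1+\e^{\mathrm{i}\omega t})\big|^2f=\int\big[(1-c)+a^2(1+c)\big]f.
\end{align*}
Since $(2a+a^2)(1+c)\leq6a$, we conclude that $\Ex\e^U\leq\e^{-S_f(t)}$.
\end{proof}

We apply \eqref{eq:pit} after discarding the lowest layers of the spectrum. Take $f=\phi/8$ and choose $\delta\leq1/3$ with $1-2\delta\geq4/c_2^2$. Use Lemma~\ref{lem:tilt} with $\gamma=1-\delta$, so that $h=f_\nu+(1-2\delta)b_\nu$ and $w_\nu=(1-2\delta)\nu$. By \eqref{eq:t1}, $\sum_{t\in I_i}\e^{-S_h(t)}\lesssim\e^{-w_i}z_i$. Hence \eqref{eq:t2} gives
\begin{equation} \label{eq:conc}
Z(h)\lesssim\e^{-w_\nu}Z(6f_\nu),\qquad\frac1{Z(h)}\sum_{t\in I_i}\e^{-S_h(t)}\lesssim\e^{-\delta|i-\nu|}.
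\end{equation}
By the second estimate, there is an index $0\leq l\leq\nu$ with $\nu-l=O(n)$ such that the integers $|t|<T_l$ carry at most half of $Z(h)$. It follows that $T_l^2\leq2\Gamma(h)$.

For $|t|\geq T_l$, \eqref{eq:flat} gives $S_{b_\nu}(t)\leq l+2J+2(\nu-l)\leq\nu+O(n)$, and so $S_h(t)\leq S_{f_\nu}(t)+w_\nu+O(n)$. In addition, $Z(f_\nu)\leq\e^{w_\nu}Z(h)$ by Lemma~\ref{lem:gin}(iii). Splitting the sum $Z_2(f_\nu)$ at $|t|=T_l$ and using \eqref{eq:conc}, we find
\begin{equation*}
Z_2(f_\nu)\lesssim T_l^2Z(f_\nu)+\e^{w_\nu}Z_2(h)\leq3\,\e^{w_\nu}Z(h)\Gamma(h)\lesssim Z(6f_\nu)\Gamma(h).
\end{equation*}
Since $h\geq(1-2\delta)f\geq\phi/(2c_2^2)$, Lemmas~\ref{lem:pitman} and~\ref{lem:gin}(ii) yield
\begin{equation*}
V(\phi)\leq V(8f_\nu)\lesssim\Gamma(h)\leq\G(c_2\sigma).
\end{equation*}
The estimator is unbiased because $\Ex\Psi_\phi=0$. This completes the proof of Theorem~\ref{thm:main}. \hfill\QED

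\emph{Proof of Corollary~\ref{cor}.} The lower bound is \eqref{eq:chain}. By monotonicity, the differences $m_j-m_{j+t}$ with $t\geq1$ have nonnegative inner products, so $S(6t)\geq6S(t)$. With $f=\phi/8$, Lemma~\ref{lem:gin}(iii) gives
\begin{equation*}
Z(6f)\geq\sum_t\e^{-S_f(6t)}=\frac16\sum_{l=0}^5\sum_t\e^{-S_f(t)}\cos\frac{\pi lt}3\geq\frac{Z(f)}6.
\end{equation*}
By \eqref{eq:pit}, $\V(\sigma)\leq V(8f)\leq3\Gamma(f)=3\G(2\sigma)$. \hfill\QED

\subsection*{F. The Two-State Example}

For \eqref{eq:door} we have $\phi=f+b$, where $f=s/(2\pi(1-\cos\omega))$ and $b=E/(2\pi)$. Note that $S_f(t)=s|t|$.

\emph{Proof of Proposition~\ref{prop:sharp}.} First let $c<2$, $E=0$ and $s\to\infty$. Testing $k^*=0$ against $k^*=1$ gives $\V(\sigma)\geq\frac14\Phi(-\sqrt s/2)=\e^{-s/8-o(s)}$. By \eqref{eq:Gdoor}, $\G(c\sigma)\sim2\e^{-s/(2c^2)}$, so the ratio tends to infinity.

Next let $c>\sqrt2$ and $\beta=1/(2c^2)<1/4$. Take $s=\e^{-\beta E}$ and let $E\to\infty$. By \eqref{eq:Gdoor}, $s^2\G(c\sigma)$ has a positive limit, so it suffices to show that $V(\phi)=o(s^{-2})$. Let $p_t$ be the weights of $X_\phi=X_f+X_b$. Apply \eqref{eq:shift} with $\Xi=\Psi_f$ and $\ell(x)=x^4$. Using $t^4\leq8\Xi^4+8(\Xi-t)^4$, Jensen's inequality and Lemma~\ref{lem:pitman}, we obtain
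\begin{equation} \label{eq:four}
\sum_tt^4\,\Ex p_t\leq16\,\Ex\Psi_f^4\leq16\,\frac{\sum_tt^4\e^{-s|t|/8}}{\sum_t\e^{-3s|t|/4}}=O(s^{-4}).
\end{equation}
In particular, $\sum_{|t|>E/s}\Ex p_t\to0$.

For $t\neq0$ we can write $X_b(t)=U_t-U_0-E/2$, with independent $U_t\sim\mathcal{N}(0,E/2)$. Since $p_t\leq\e^{X_\phi(t)}$,
\begin{equation*}
\Ex\Big[\sum_{0<|t|\leq E/s}p_t\,\Big|\,U_0\Big]\leq\min\left\{1,\ 2E\,\e^{-(1/4-\beta)E-U_0}\right\}.
\end{equation*}
The right side is bounded and tends to zero in probability. Hence $\sum_{t\neq0}\Ex p_t\to0$. The Cauchy--Schwarz inequality and \eqref{eq:four} now give $2V(\phi)=\sum_tt^2\Ex p_t=o(s^{-2})$. \hfill\QED

\emph{Proof of the first claim in Proposition~\ref{prop:gap}.} With $r$ and $\alpha$ as in \eqref{eq:Gdoor}, we have $\hat\rho=1-\alpha+\alpha P$, where $P(x)=\sum_tr^{|t|}\cos xt$ is the Poisson kernel. It satisfies $P'=-2\sum_{t\geq1}tr^t\sin xt$ and $P'/P=-2\sum_{t\geq1}r^t\sin xt$. By \eqref{eq:fisher} and $\hat\rho\geq\alpha P$,
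\begin{equation*}
\B^*(\sigma)\leq\frac{\alpha}{2\pi}\int\frac{(P')^2}{P}=2\alpha\sum_{t\geq1}t\,r^{2t}=\frac{\alpha}{2\sinh^2(s/2)}\leq\frac{2\e^{-E/2}}{s^2}.
\end{equation*}
\hfill\QED

\end{document}
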